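# A COUNTING PROOF OF THE CONSISTENCY OF WINDOW ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spiegelman (1977) stated that window estimates of a regression function are $L_q$ consistent under a restriction on the distribution of the predictor. The restriction was removed in 1980. We give a short direct proof of the unrestricted theorem for every $q\ge1$. It rests on one deterministic counting inequality and one approximation by a continuous function. Stone's theorem, estimates for the binomial distribution and separate truncation arguments are not needed.

**Introduction and Model.** Consider real random variables $\theta$ and $X$, where $E|\theta|^q<\infty$ for some $1\le q<\infty$. The regression function $\delta^*(x)=E[\theta\mid X=x]$ is to be estimated from independent copies $(\theta_i,X_i)$, $1\le i\le n$, of $(\theta,X)$, which are also independent of $(\theta,X)$. The window estimate $\delta_n(x)$ with bandwidth $b=b_n>0$ is the arithmetic mean of the responses $\theta_i$ with $|X_i-x|<b$, and is $0$ if there are none. It is called $L_q$ consistent if $E|\delta_n(X)-\delta^*(X)|^q\to0$.

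Theorem 1 of Spiegelman (1977) asserts consistency when $b\to0$ and $nb\to\infty$. Its proof treats the cases in which $X$ has a bounded density or an atom, and refers to work of Stone for the last steps. Devroye and Wagner (1980) and Spiegelman and Sacks (1980) showed that no condition on $X$ is required.

The simplest earlier proof known to us is that of Györfi, Kohler, Krzyżak and Walk (2002, Theorem 5.1). It has two layers. The first is the theorem of Stone (1977) on general weighted averages, whose proof separates bias from noise, approximates $\delta^*$ to control the bias, and uses a further approximation or truncation to control the noise. The second is the verification of Stone's conditions. This combines covering arguments with binomial estimates, which compare the number of observations in a set with the probability of that set.

We write the response as a function of the predictor and of independent uniform noise, and approximate that function in both variables at once. For a continuous function with compact support, the window estimate is uniformly close to an ordinary sample mean. A single count then bounds both the error of the approximation and the variance of the mean. The probability of a window never enters.

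Several of the devices are old. Exchanging the test point with an observation is taken from Stone's (1977) treatment of nearest neighbors. Covering a window by smaller sets is standard in the proofs cited above. Lemma 1 is an elementary relative of the bound of Caro (1979) and Wei (1981) on reciprocal degrees in a graph. The use of conditional quantiles to move observations to the test point is, as we recall it, in Owen (1987). Our contribution is the joint approximation and the way it combines with the count.

## Section 2. Consistency of window estimates.

Put $X_0=X$ and treat the $n+1$ points $X_0,\dots,X_n$ alike. For $0\le j\le n$ let
$$D_j=1\vee\#\{i:\ 0\le i\le n,\ i\ne j,\ |X_i-X_j|<b\}.$$
For $1\le i\le n$ let $W_i$ be the indicator of $|X_i-X_0|<b$. Then
$$\delta_n(X)=\sum_{i=1}^n\theta_iW_i/D_0 .$$

**Lemma 1 (Counting inequality).** If a set $A$ is covered by $m$ half-open intervals of length $b$, then for all positions of $X_0,\dots,X_n$,
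$$\sum_{j:\,X_j\in A}\frac1{D_j}\le 2m .$$

**Proof:** Suppose one of the intervals holds $k\ge1$ of the points, counted with multiplicity. Any two of these are less than $b$ apart, so each has $D_j\ge1\vee(k-1)\ge k/2$. Together they contribute at most $2$. Q.E.D.

**Theorem 1 ($L_q$ consistency).** Let $1\le q<\infty$ and $E|\theta|^q<\infty$. If $b\to0$ and $nb\to\infty$, then $E|\delta_n(X)-\delta^*(X)|^q\to0$, whatever the distribution of $X$.

**Proof:** Let $F(t\mid x)$ be a regular conditional distribution function of $\theta$ given $X=x$. For $0<u<1$ put $h(x,u)=\inf\{t:F(t\mid x)\ge u\}$, and put $h=0$ for other $u$. Since $h(x,u)\le t$ exactly when $u\le F(t\mid x)$, for $0<u<1$, the function $h$ is Borel and we may take
$$\theta_i=h(X_i,U_i),$$
where $U_0,\dots,U_n$ are uniform on $(0,1)$ and independent of each other and of the $X_j$. Let $\nu$ be the law of $(X_0,U_0)$. For $g\in L_q(\nu)$ define
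$$\bar g(x)=\int_0^1g(x,u)\,du,\qquad e_n(g)=\sum_{i=1}^n g(X_i,U_i)\frac{W_i}{D_0}-\bar g(X_0).$$
Then $e_n$ is linear, $h\in L_q(\nu)$, and $e_n(h)=\delta_n(X)-\delta^*(X)$.

*Step 1: Reduction to continuous $g$.* Exchanging $(X_0,U_0)$ with $(X_i,U_i)$ preserves the joint distribution, leaves $W_i$ unchanged, and turns $D_0$ into $D_i$. Jensen's inequality, followed by this exchange in the $i$th term, gives
$$
E\Big|\sum_{i=1}^n g(X_i,U_i)\frac{W_i}{D_0}\Big|^q
\le\sum_{i=1}^nE\Big[|g(X_i,U_i)|^q\frac{W_i}{D_0}\Big]
=E\Big[|g(X_0,U_0)|^q\sum_{i=1}^n\frac{W_i}{D_i}\Big]
\le4\|g\|_q^q. \tag{1}
$$
The last inequality is Lemma 1 with $A=(X_0-b,X_0+b)$ and $m=2$. Jensen's inequality also gives $\|\bar g(X_0)\|_q\le\|g\|_q$, so $\|e_n(g)\|_q\le5\|g\|_q$. Hence, for all $n$,
$$\|e_n(h)\|_q\le5\|h-g\|_q+\|e_n(g)\|_q .$$
Continuous functions with compact support are dense in $L_q$ of any finite Borel measure on a Euclidean space (Rudin (1987), Theorems 2.18 and 3.14). It therefore suffices to prove $\|e_n(g)\|_q\to0$ for such a function $g$.

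*Step 2: Comparison with a sample mean.* Fix such a $g$, with $|g|\le M$ and $g(x,u)=0$ for $|x|\ge R$. Replace each $g(X_i,U_i)$ in $e_n(g)$ by $g(X_0,U_i)$, obtaining
$$s_n=\sum_{i=1}^n g(X_0,U_i)\frac{W_i}{D_0}-\bar g(X_0).$$
Since $g$ is uniformly continuous and $b\to0$,
$$|e_n(g)-s_n|\le\sup_{u,\ |x-y|<b}|g(x,u)-g(y,u)|\to0. \tag{2}$$

Now condition on $X_0,\dots,X_n$. If the window is occupied, $s_n$ is the centered mean of $D_0$ independent, identically distributed variables bounded by $M$. If it is empty, $|s_n|\le M$ and $D_0=1$. In both cases the conditional mean of $s_n^2$ is at most $M^2/D_0$. Moreover $s_n=0$ when $|X_0|\ge R$. By symmetry of the $n+1$ points, and Lemma 1 with $A=(-R,R)$,
$$
Es_n^2\le M^2E\,\frac{1_{\{|X_0|<R\}}}{D_0}
=\frac{M^2}{n+1}\,E\sum_{j:\,|X_j|<R}\frac1{D_j}
\le\frac{2M^2\lceil 2R/b\rceil}{n+1}\to0, \tag{3}
$$
because $nb\to\infty$. As $|s_n|\le2M$, it follows that $\|s_n\|_q\to0$. By (2), $\|e_n(g)\|_q\to0$. Q.E.D.

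**Comment 1.** Theorem 1 contains both cases of Spiegelman's theorem, since it assumes nothing about $X$. We read his moment hypothesis as a condition on $\theta$, because a $q$th moment of $\delta^*(X)$ would not suffice. Indeed, let $\theta$ be independent of $X$, with mean $0$ and $E|\theta|^q=\infty$. Then $\delta^*=0$, but on an occupied window $\delta_n(X)$ is a mean of independent copies of $\theta$ and has infinite $q$th moment.

**Comment 2.** Independence of the $X_j$ was used only through symmetry. The proof remains valid if $X_0,X_1,\dots$ are exchangeable and $\theta_i=h(X_i,U_i)$, with the $U_i$ as above. This bears on the first open problem of Spiegelman (1977), which concerns the i.i.d. assumption.

## Section 3. Kernel estimates in several dimensions.

The textbook theorem covers vector predictors and more general kernels. The same two steps prove it, so their brevity does not depend on working on the line.

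Let $X$ take values in $\mathbb R^d$. Let $K$ be a Borel function with
$$\alpha\,1_{\{|x|<r\}}\le K(x)\le\beta\,1_{\{|x|<\rho\}}$$
for positive constants $\alpha,\beta,r,\rho$. With the convention $0/0=0$, put
$$V_i=\frac{K((X_i-X_0)/b)}{\sum_{j=1}^nK((X_j-X_0)/b)},\qquad\delta_n(X)=\sum_{i=1}^n\theta_iV_i .$$

**Theorem 2.** Let $1\le q<\infty$ and $E|\theta|^q<\infty$. If $b\to0$ and $nb^d\to\infty$, then $E|\delta_n(X)-\delta^*(X)|^q\to0$.

**Proof:** Define $D_j$ with radius $rb$ and $W_i$ with radius $\rho b$. Lemma 1 holds, with the same proof, for coverings by cubes of diameter $rb/2$. With $c=\beta/\alpha\ge1$ we have
$$V_i\le cW_i/D_0 .$$
Indeed, if some observation is at distance less than $rb$ from $X_0$, the denominator of $V_i$ is at least $\alpha D_0$. Otherwise $D_0=1$ and $V_i\le W_i$.

Use the weights $V_i$ in $e_n$ and $s_n$. A ball of radius $\rho b$ is covered by $m$ of the cubes, where $m$ depends only on $d$ and $\rho/r$. So (1) holds with $2cm$ in place of $4$, and the reduction in Step 1 goes through.

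Inequality (2) holds with $\rho b$ in place of $b$. If the weights sum to $1$, the conditional mean of $s_n^2$ is at most $M^2\sum_iV_i^2\le cM^2/D_0$. Otherwise all the weights vanish, $D_0=1$, and the bound $cM^2/D_0$ still holds. The ball $|x|<R$ is covered by $O(b^{-d})$ cubes, so (3) becomes $Es_n^2=O(1/(nb^d))$. The proof ends as before. Q.E.D.

**Conclusions:** Consistency of the window estimate comes from one count applied to two sets. Applied to a window, the count shows that no observation receives total weight more than $4$ from the other points, which permits the passage to continuous functions. Applied to a fixed bounded interval, it shows that the remaining mean square error is $O(1/(nb))$.
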